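# A Sharp Convergence Threshold for a Safeguarded Continuation Method for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshise and Kato tested a continuation method which moves along the smoothing Newton direction by a fixed fraction $\gamma$ of the distance to the boundary of the positive orthant, and multiplies the smoothing parameter by a fixed factor $\rho$. We determine which pairs $(\gamma,\rho)$ are safe when one Newton step, of length at most one, is taken per update. If $\rho^2(1-\gamma)\ge1$, then for every positive semidefinite problem with a feasible interior point, and from every positive starting point, the iterates are bounded and all their accumulation points are solutions. If $\rho^2(1-\gamma)<1$, they can converge to a non-solution of a positive definite problem. The threshold is the same for a class of smoothing functions containing the sigmoid, Gaussian and Chen–Harker–Kanzow–Smale functions. For the sigmoid and the parameters of the original experiments, failure occurs on a nonempty open set of problems and feasible starting points. For $P$-matrices, no pair is safe.

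**Keywords.** Linear complementarity problems, continuation methods, smoothing functions, fraction-to-the-boundary rule, global convergence.

## 1 Introduction

Given an $n\times n$ matrix $M$ and $q\in\mathbb R^n$, the linear complementarity problem asks for $w=(x,y)\in\mathbb R^{2n}$ such that

$$w\ge0,\qquad x^Ty=0,\qquad y=Mx+q. \tag{1}$$

Chen and Mangasarian [4, 5] replace (1) by the system

$$x_i-\alpha^{-1}p\bigl(\alpha(x_i-y_i)\bigr)=0\quad(i=1,\dots,n),\qquad y=Mx+q, \tag{2}$$

where $\alpha>0$ and $p(t)=\int_{-\infty}^t s$ for a distribution function $s$. We assume the following throughout.

**Condition 1.1.** *The function $s:\mathbb R\to(0,1)$ is continuously differentiable, $s'>0$, and $s(t)+s(-t)=1$. For some $C_0$ and all $t\ge0$,*

$$s(-t)\le C_0(1+t)^{-2},\qquad p(-t)\le C_0(1+t)s(-t).$$

Examples are the sigmoid $s(t)=1/(1+e^{-t})$, the normal distribution function, and the Chen–Harker–Kanzow–Smale (CHKS) choice $p(t)=(t+\sqrt{t^2+4})/2$.

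For the sigmoid, (2) is solvable when $M$ is both a $P_0$- and an $R_0$-matrix [4]. Yoshise and Kato [16] proved solvability under a different condition, which is customary for interior-point methods.

**Condition 1.2.** *The matrix $M$ is positive semidefinite (not necessarily symmetric), and $\tilde y=M\tilde x+q$ for some $(\tilde x,\tilde y)>0$.*

They also reported good results for the following method.

**Algorithm.** Fix $\gamma\in(0,1)$, $\rho>1$, $\alpha_0>0$ and $w^0>0$. For $k=0,1,\dots$:

**(i)** Let $\hat w^k$ be the result of a full Newton step from $w^k$ for (2), with $\alpha=\alpha_k=\alpha_0\rho^k$.

**(ii)** Set $w^{k+1}=w^k+\theta_k(\hat w^k-w^k)$, where $\theta_k$ is the largest number in $(0,1]$ for which $w^{k+1}\ge(1-\gamma)w^k$.

The description in [16] is brief. Updating $\alpha$ after every step and imposing $\theta_k\le1$ are our reading of it. The values $\gamma=0.99$ and $2.15\le\rho\le2.35$ were selected there by experiment.

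The Algorithm never tests whether it is making progress, and $\alpha$ grows even when the step is very short. This note asks for which $(\gamma,\rho)$ it is nevertheless guaranteed to work. Under Condition 1.2, the answer is exactly

$$\rho^2(1-\gamma)\ge1. \tag{3}$$

Thus a 99% step requires $\rho\ge10$, while every $\gamma\le0.78$ is safe for the factors used in [16]. The danger lies in increasing $\alpha$ too *slowly*.

The global convergence theorems for continuation methods that we know of use a merit function or a neighborhood of the path to control the step and the parameter ([2, 3, 9], etc.). This includes the polynomial CHKS methods of Xu and Burke [15], who keep the iterates positive, and of Dai, Diao, Liu and Zhang [6]. Our theorem needs neither device, although it gives no complexity bound. The closest analogue concerns affine scaling for linear programming. There Tsuchiya and Muramatsu [13] proved convergence for step fractions up to $2/3$, Hall and Vanderbei [7] showed that this is sharp for the dual estimates, and Mascarenhas [10] obtained a nonoptimal limit with the fraction $0.999$. Wächter and Biegler [14] gave a well-known example of jamming at the boundary in nonconvex programming.

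Section 2 proves that (3) is sufficient. Section 3 proves that it is necessary, and that for the sigmoid and the parameters of [16] the failure survives small perturbations. It also shows that the condition of [4], unlike Condition 1.2, admits no safe parameters.

## 2 The convergence of the method

Write $\mu_k=1/\alpha_k$ and $\zeta_i^k=\alpha_k(x_i^k-y_i^k)$. We omit $k$ when it is clear, and $C$ denotes positive constants independent of $k$. Linearizing (2) gives

$$s(-\zeta_i)\hat x_i+s(\zeta_i)\hat y_i=\mu_kH(\zeta_i),\qquad \hat y=M\hat x+q, \tag{4}$$

where $H(t)=p(t)-ts(t)=p(-|t|)+|t|s(-|t|)$. This system has a unique solution for every $P_0$-matrix. By Condition 1.1,

$$0<H(t)\le C(1+|t|)s(t)s(-t),\qquad H(t)^2\le Cs(t)s(-t). \tag{5}$$

Condition 1.2 is assumed for the rest of this section.

**Lemma 2.1.** *The sequence $\{w^k\}$ is bounded, and*

$$q^T\hat x^k\le(\hat x^k)^T\hat y^k\le C\mu_k^2. \tag{6}$$

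*If $\sum\theta_k=\infty$, every accumulation point of $\{w^k\}$ solves (1).*

*Proof:* By (4), $4s(\zeta_i)s(-\zeta_i)\hat x_i\hat y_i\le\mu_k^2H(\zeta_i)^2$. Together with (5) and $\hat x^TM\hat x\ge0$, this gives (6).

Since $(\hat x-\tilde x)^T(\hat y-\tilde y)\ge0$, the function $\tilde y^Tx+\tilde x^Ty$ is bounded above on the points $\hat w^k$. Each $w^k$ is positive and is a convex combination of these points and $w^0$. Hence $\{w^k\}$ is bounded.

If $\sum\theta_k=\infty$, the weight of $w^0$ in this combination tends to zero, as does that of each fixed $\hat w^j$. An accumulation point therefore lies in the closed convex hull of $\{\hat w^j:j\ge l\}$ for every $l$. The function $x^Ty$ is convex on $\{y=Mx+q\}$, so (6) shows that the point solves (1). ∎

The points $\hat w^k$ need not be bounded. The next lemma is a counterpart of an inequality of Tseng and Luo [12] for affine scaling, and uses the determinant expansion familiar in that setting.

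**Lemma 2.2.** $\|\hat w^k\|\le C(1+|q^T\hat x^k|)$.

*Proof:* Put $D_i=s(-\zeta_i)/s(\zeta_i)$, $D=\operatorname{diag}(D_i)$ and $g_i=\mu_kH(\zeta_i)/s(\zeta_i)$. By (4), (5) and the boundedness of $\{w^k\}$,

$$\hat y=g-D\hat x,\qquad 0<g_i\le C\min\{1,D_i\}. \tag{7}$$

Thus $(M+D)\hat x=g-q$. For $J\subset\{1,\dots,n\}$, let $A_J$ be the adjugate of $M_{JJ}$ padded with zeros, and let $\pi_J=\prod_{i\notin J}D_i/\det(M+D)$. We set $A_\emptyset=0$ and take the empty determinant to be 1. Expanding the determinant and the adjugate of $M+D$ gives

$$\sum_J\pi_J\det M_{JJ}=1,\qquad \hat x=\sum_J\pi_JA_J(g-q).$$

All principal minors of $M$ are nonnegative, so $\pi_J\le C$ whenever $M_{JJ}$ is nonsingular.

Suppose that $M_{JJ}$ is singular. It is positive semidefinite, so its left and right kernels coincide. Hence $A_J=v_Jv_J^T$ for a fixed vector $v_J$, possibly zero. If $(v_J)_j\ne0$, the principal minor indexed by $J\setminus\{j\}$ equals $(v_J)_j^2>0$, and

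$$\pi_Jg_j\le C\pi_JD_j=C\pi_{J\setminus\{j\}}\le C.$$

Consequently, with sums over the singular $M_{JJ}$,

$$\hat x=O(1)-\sum\pi_J(v_J^Tq)v_J,\qquad q^T\hat x=O(1)-\sum\pi_J(v_J^Tq)^2.$$

There are finitely many $v_J$, so the norm of the first sum is at most $C$ times the second sum. ∎

It remains to exclude the case

$$\sum\theta_k<\infty. \tag{8}$$

Under (8), we discard finitely many iterations so that $\theta_k\le1/2$ and $q^T\hat x^k\le1/2$ for all $k$. Define

$$t_k=\prod_{j\ge k}(1-\theta_j),\qquad c_k=t_{k+1}-t_k,\qquad (X^k,Y^k)=t_kw^k.$$

Then $t_k$ increases to 1. The increments of $(X^k,Y^k)$ are $(\Delta X,\Delta Y)=c_k\hat w^k$, so

$$s(-\zeta_i)\Delta X_i+s(\zeta_i)\Delta Y_i=c_k\mu_kH(\zeta_i)>0. \tag{9}$$

The inequality (3) enters only through the following lemma.

**Lemma 2.3.** *Suppose that (3) and (8) hold. For each $i$, we have $\alpha_k^2X_i^kY_i^k\to\infty$, and the sequence $\alpha_k\min\{X_i^k,Y_i^k\}$ is unbounded.*

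*Proof:* Put $a=\alpha_kX_i^k$, $b=\alpha_kY_i^k$ and $\Pi_k=ab$, so that $\zeta=\zeta_i^k=(a-b)/t_k$. The relative changes $\xi=\Delta X_i/X_i^k$ and $\eta=\Delta Y_i/Y_i^k$ are at least $-\gamma$. By (9),

$$r\xi+\eta>0,\qquad\text{where } r=\frac{s(-\zeta)a}{s(\zeta)b}.$$

In particular $\max\{\xi,\eta\}>0$, and (3) gives

$$\Pi_{k+1}/\Pi_k=\rho^2(1+\xi)(1+\eta)\ge1+\max\{\xi,\eta\}>1.$$

Assume that $\Pi_k$ is bounded. Then $\max\{\xi,\eta\}\to0$ and $\min\{\xi,\eta\}\to\rho^{-2}-1$. Along the steps with $\xi<0$, we therefore have $r<\eta/|\xi|\to0$.

On the other hand, if $a\le\rho^4b$, then $a\le C$. This gives $s(-\zeta)\ge1/C$ and, by Condition 1.1, $b^2s(\zeta)\le C$, so that $r\ge\Pi_0/C$. Hence $a>\rho^4b$ at every late step with $\xi<0$. Symmetrically, $b>\rho^4a$ at every late step with $\eta<0$. It follows that $|\log(a/b)|$ decreases by at least $\log\rho$ at every late step, which is impossible. Thus $\Pi_k\to\infty$.

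Now assume that $\min\{a,b\}$ is bounded. Then $\max\{a,b\}\to\infty$. Each variable retains at least the fraction $1-\gamma$ of its value in one step, so the larger variable is eventually always the same, say $a$. Condition 1.1 gives $r\le C/\Pi_k\to0$.

If $\eta<0$, then $\xi>|\eta|/r$ and $(1+\eta)^{-3}\le1+C|\eta|$, so $(1+\xi)(1+\eta)^3\ge1$ for large $k$. If $\eta\ge0$, the same product is at least $1-\gamma\ge\rho^{-2}$. Therefore $X_i^k(Y_i^k)^3\ge\rho^{-2k}/C$. Since $X_i^k$ is bounded, $b\ge\rho^{k/3}/C$, a contradiction. ∎

We also use Hoffman's bound [8]: the distance from a point to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times the largest violation at that point.

**Theorem 2.4.** *Suppose that Conditions 1.1 and 1.2 hold and that $\rho^2(1-\gamma)\ge1$. For every $\alpha_0>0$ and every $w^0>0$, feasible or not, the iterates are bounded and all their accumulation points solve (1).*

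*Proof:* By Lemma 2.1, it suffices to derive a contradiction from (8).

*Step 1: the iterates converge.* Let

$$L=\{u=(X,Y,t):Y=MX+tq\},\qquad \ell(u)=t-q^TX.$$

Put $u^k=(X^k,Y^k,t_k)$. Then $\delta^k=u^{k+1}-u^k=c_k(\hat w^k,1)$ belongs to $L$. By Lemma 2.2,

$$\ell_k:=\ell(\delta^k)=c_k(1-q^T\hat x^k)>0,\qquad \|\delta^k\|\le C\ell_k.$$

Since $\{u^k\}$ is bounded, $\sum\ell_k<\infty$. Hence $u^k$ converges to a point $u^*=(X^*,Y^*,1)$. Set

$$e^k=u^*-u^k\in L,\qquad \nu_k=\ell(e^k)=\sum_{j\ge k}\ell_j.$$

Then $\|e^k\|\le C\nu_k$. By (7), Condition 1.1 and the symmetry of the first equation in (4),

$$|\Delta Y_i|\le C\ell_k\zeta_i^{-2}\ \text{ if }\zeta_i>0,\qquad |\Delta X_i|\le C\ell_k\zeta_i^{-2}\ \text{ if }\zeta_i<0. \tag{10}$$

*Step 2: the vectors $e^k$ are close to a cone.* Partition the indices into $I_+,I_-,I_0$ according to the sign of $X_i^*-Y_i^*$, and let

$$K=\{u\in L:\ Y_i=0\ (i\in I_+),\ \ X_i=0\ (i\in I_-),\ \ X_i,Y_i\le0\ (i\in I_0)\}.$$

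We claim that $e^k$ violates these constraints by $O(\mu_k)$. For $I_+$ and $I_-$, summing (10) gives the stronger bound $O(\mu_k^2)$. For any $i$, (9) gives

$$\begin{aligned}
\min\{X_i^{k+1},Y_i^{k+1}\}&\le s(-\zeta_i)X_i^k+s(\zeta_i)Y_i^k+c_k\mu_kH(\zeta_i)\\
&=\min\{X_i^k,Y_i^k\}+t_k\mu_k|\zeta_i|s(-|\zeta_i|)+c_k\mu_kH(\zeta_i)\\
&\le\min\{X_i^k,Y_i^k\}+C\mu_k.
\end{aligned}$$

Summing from $k$ onward proves the claim for $I_0$.

Since $\theta_k<1$, some component of $w^k$ is multiplied by exactly $1-\gamma$ infinitely often, and so has limit zero. Let $m$ be the index of its pair. If $m\in I_+\cup I_-$, that component is $O(\mu_k^2)$, contrary to Lemma 2.3. Hence $X_m^*=Y_m^*=0$. Lemma 2.3 and $\|e^k\|\le C\nu_k$ now give

$$\nu_k/\mu_k\to\infty. \tag{11}$$

*Step 3: the steps are aligned.* Choose $R$ with $R^TR=(M+M^T)/2$, and put $Nu=(2RX,\ t+q^TX)$. Then

$$4X^TY=\|Nu\|^2-\ell(u)^2\qquad(u\in L). \tag{12}$$

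By (6),

$$\|N\delta^k\|^2\le(1+C\mu_k^2)\ell_k^2,\qquad\text{and hence}\qquad \|Ne^k\|\le(1+C\mu_k^2)\nu_k. \tag{13}$$

By Step 2, (11) and (13), every accumulation point of the bounded sequence $e^k/\nu_k$ belongs to the convex set

$$S=\{u\in K:\ell(u)=1,\ \|Nu\|\le1\}.$$

Every product $X_iY_i$ is nonnegative on $K$. By (12), all these products vanish on $S$, and $\|Nu\|=1$ there. A nonempty convex subset of a Euclidean sphere is a single point. Thus $Nu$ equals a fixed unit vector $\omega$ throughout $S$.

We claim that

$$\|N\delta^k-\ell_k\omega\|=O(\mu_k). \tag{14}$$

If not, choose a subsequence along which the left side divided by $\mu_k$ tends to infinity and $e^k/\nu_k\to\bar u=(\bar X,\bar Y,\bar t)\in S$.

Suppose that $\bar X_i\ne0$. Then either $i\in I_+$, or $i\in I_0$ and $\bar X_i<0=\bar Y_i$. In both cases $X_i^k-Y_i^k\ge\nu_k/C$ for large $k$ in the subsequence. By (10), $|\Delta Y_i|\le C\ell_k\mu_k^2/\nu_k^2$. The same bound holds for $|\Delta X_i|$ when $\bar Y_i\ne0$. Polarizing (12), we get

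$$\omega^TN\delta^k-\ell_k=2(\bar X^T\Delta Y+\bar Y^T\Delta X)=O(\ell_k\mu_k^2/\nu_k^2).$$

By (13) and $\ell_k\le\nu_k$,

$$\|N\delta^k-\ell_k\omega\|^2=\bigl(\|N\delta^k\|^2-\ell_k^2\bigr)-2\ell_k\bigl(\omega^TN\delta^k-\ell_k\bigr)\le C\mu_k^2.$$

This contradicts the choice of the subsequence and proves (14).

*Step 4: conclusion.* Summing (14) gives $Ne^k-\nu_k\omega=O(\mu_k)$. By Step 2 and Hoffman's bound, $e^k$ lies within $O(\mu_k)$ of the polyhedral cone

$$\{u\in K:Nu=\ell(u)\omega\}.$$

By (12), every point of this cone satisfies $X_iY_i=0$ for all $i$. The $m$th pair of $e^k$ is $-(X_m^k,Y_m^k)$. Therefore $\min\{X_m^k,Y_m^k\}=O(\mu_k)$, which contradicts Lemma 2.3. ∎

## 3 Examples of false convergence

The steps in our examples are short, so the restriction $\theta_k\le1$ plays no role. Each example comes from a periodic orbit of a rescaled limit of the iteration.

Let $M$ be a $P$-matrix, and let $w^*\ge0$ satisfy

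$$y^*=Mx^*+q,\qquad x_i^*=y_i^*\ \ (i<n),\qquad 0<x_n^*<y_n^*. \tag{15}$$

Such a point does not solve (1). Fix $\lambda\in[1/\rho,1)$. For $v=(v_x,v_y)$ in $L_0=\{v:v_y=Mv_x\}$, write $z(v)=v_x-v_y$. If $\lambda=1/\rho$, put $\sigma_i(v)=s(z_i(v))$ for $i<n$. If $\lambda>1/\rho$, require $z_i(v)\ne0$ for $i<n$, and put $\sigma_i(v)=1$ or $0$ according as $z_i(v)$ is positive or negative.

A *model orbit* consists of points $\bar w^k$ and numbers $c_k>0$, periodic in $k$ with a common period $d$, with the following properties. Here $v^k$ denotes the unique periodic solution of

$$\lambda v^{k+1}=v^k+c_k(\bar w^k-w^*). \tag{16}$$

**(a)** For $v=v^k$, the point $\bar w^k$ solves

$$\bar y=M\bar x+q,\qquad \bar x_n=0,\qquad (1-\sigma_i(v))\bar x_i+\sigma_i(v)\bar y_i=0\quad(i<n). \tag{17}$$

**(b)** In the components where $w^*$ vanishes, $v^k>0$ and $\lambda v^{k+1}\ge(1-\gamma)v^k$, with equality in exactly one of them.

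For diagonal $\Sigma$ with entries in $[0,1]$, the determinant of $I-\Sigma+\Sigma M$ is a convex combination of principal minors of $M$, and so is positive. Thus (17) has a unique solution $\bar w(v)$. Near $v^k$ in $L_0$, define

$$T(v)=\lambda^{-1}\bigl(v+c(v)(\bar w(v)-w^*)\bigr),\qquad c(v)=-\gamma v_j/\bar w_j(v),$$

where $j$ is the component with equality in (b). This map is continuously differentiable, and $T(v^k)=v^{k+1}$.

**Lemma 3.1.** *Suppose that a model orbit exists, and let $\alpha_0>0$. After $q$ and $w^*$ are multiplied by a suitable positive constant, the Algorithm converges to $w^*$ from some feasible interior point.*

*Proof:* First take $\alpha_k=\rho^k$. Write the $k$th iterate as $w=w^*+\lambda^kv$, with $v\in L_0$ near $v^k$, and the next iterate as $w^*+\lambda^{k+1}T_k(v)$. For large $k$, the point $w$ is a feasible interior point and $T_k$ is continuous.

By Condition 1.1, the coefficients and right sides of (4) converge geometrically to those of (17), uniformly in $v$. Hence $\hat w-\bar w(v)$ tends to zero geometrically. By (b), the step is determined by the component $j$, so $\theta_k=\gamma\lambda^kv_j/(w_j-\hat w_j)$. Consequently, for some $r<1$,

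$$T_k(v)=T(v)+O(r^k) \tag{18}$$

uniformly near $v^k$.

The rest is the standard Lyapunov–Perron argument. Let $J$ be the derivative at $v^0$ of the $d$-fold iterate of $T$. The steps $ld,\dots,ld+d-1$ send $v^0+\xi$ to $v^0+J\xi+R_l(\xi)$, where $R_l(\xi)=o(\|\xi\|)+O(r^l)$. Choose $r_1\in(r,1)$ which is not the modulus of an eigenvalue of $J$. Let $P_-$ and $P_+$ be the spectral projections for the eigenvalues of modulus below and above $r_1$. Consider the map

$$(\xi_l)_{l\ge l_0}\longmapsto\Bigl(\sum_{l_0\le j<l}J^{l-1-j}P_-R_j(\xi_j)-\sum_{j\ge l}J^{l-1-j}P_+R_j(\xi_j)\Bigr)_{l\ge l_0},$$

where negative powers of $J$ act on the range of $P_+$.

For large $l_0$, this map sends the set $\{\|\xi_l\|\le r_1^l\text{ for all }l\ge l_0\}$ into itself. In the product topology, the set is compact and convex and the map is continuous. The Schauder–Tychonoff theorem gives a fixed point, which satisfies $\xi_{l+1}=J\xi_l+R_l(\xi_l)$. It is therefore a run of the Algorithm which starts at $k_0=l_0d$ and converges to $w^*$.

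Finally, the Algorithm is unchanged if $q$ and $w$ are multiplied by a positive constant and $\alpha$ is divided by it. Take the constant $\rho^{k_0}/\alpha_0$. ∎

**Theorem 3.2.** *Suppose that Condition 1.1 holds and that $\rho^2(1-\gamma)<1$. For every $\alpha_0>0$, there are a positive definite problem, of order depending on $s,\gamma,\rho$, and a feasible interior starting point from which the Algorithm converges to a non-solution.*

*Proof:* Let $\lambda=1/\rho$ and $\kappa=\rho^2(1-\gamma)$. The number

$$E=\frac{\rho\gamma}{1-\kappa}$$

exceeds $\rho$. Define $\zeta>0$ by $s(\zeta)/s(-\zeta)=E$, and put $Z=(1+1/\rho)\zeta$. Choose $0<\tau_1<\tau_0<\rho\tau_1$ and $0<\varepsilon<1$, and set

$$c_0=\tau_0-\tau_1/\rho,\qquad c_1=\tau_1-\tau_0/\rho.$$

Both numbers are positive. Define $A$ and $B\ne0$ by

$$Bs(\tau_0)-A=-Z/c_0,\qquad Bs(\tau_1)-A=Z/c_1. \tag{19}$$

Let $m(x)$ be the mean of $x_2,\dots,x_{n-1}$. The problem is

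$$\begin{aligned}
y_1&=x_1+B(m(x)-x_n)+A(1-x_n),\\
y_i&=m(x)+\varepsilon(x_i-m(x))+1-x_n\qquad(1<i<n),\\
y_n&=\beta(x_n-1)+2.
\end{aligned} \tag{20}$$

On $\{x_n=0\}$, its quadratic form is

$$x_1^2+Bx_1m(x)+(n-2)m(x)^2+\varepsilon\sum_{1<i<n}(x_i-m(x))^2.$$

Hence $M$ is positive definite if $n-2>B^2/4$ and $\beta$ is large enough. The point $x^*=(0,1,\dots,1)$, $y^*=(0,1,\dots,1,2)$ satisfies (15).

We take $d=2$. For $k=0,1$, let $\bar x_n^k=0$, $\bar y_n^k=2-\beta$ and

$$(\bar x_i^k,\bar y_i^k)=(-s(\tau_k),\,s(-\tau_k))\qquad(1<i<n),$$

$$c_0(\bar x_1^0,\bar y_1^0)=Z(-s(\zeta),\,s(-\zeta)),\qquad c_1(\bar x_1^1,\bar y_1^1)=Z(s(-\zeta),\,-s(\zeta)).$$

These points satisfy (20) by (19). Substitution in (16) shows that $z_1(v^k)=(-1)^k\zeta$ and $z_i(v^k)=\tau_k$ for $1<i<n$. This proves (a).

The first pairs of $v^0$ and $v^1$ are $(a,b)$ and $(b,a)$, where

$$(a,b)=\frac{Zs(-\zeta)}{1-\rho^{-2}}\Bigl(E-\frac1\rho,\ \frac E\rho-1\Bigr)>0.$$

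The definition of $E$ is equivalent to $b/\rho=(1-\gamma)a$. Thus at each step the larger member of the first pair gives equality in (b). The other member gives strict inequality, since its component of $\bar w^k$ is positive. Lemma 3.1 applies. ∎

For the parameters of [16], the free constants can be chosen so that this orbit is attracting.

**Theorem 3.3.** *Let $s$ be the sigmoid, $\gamma=0.99$, $1<\rho\le2.5$ and $\alpha_0>0$. For some $n$, there is a nonempty open set of triples $(M,q,x^0)$ such that $M$ is positive definite, $w^0=(x^0,Mx^0+q)>0$, and the Algorithm converges to a non-solution.*

*Proof:* Use (20) with $\tau_1=2\rho/(\rho-1)$. Since $B\ne0$ and $\varepsilon\ne1$, the first pair of $v$ and the differences $z_2,\dots,z_{n-1}$ are linear coordinates on $L_0$. The first pair of $T(v)$ depends only on the first pair of $v$, so the derivatives of $T$ are block triangular. We examine the two diagonal blocks of $J$.

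On the first pair, two steps act as the square of

$$\Phi(a,b)=\rho\bigl(b+\gamma ae^{b-a},\ (1-\gamma)a\bigr).$$

At the fixed point we have $e^{a-b}=E$ and

$$a=\frac{\log E}{1-\rho(1-\gamma)}\le\frac{\log2.64}{0.975}<1.$$

The derivative of $\Phi$ there is the nonnegative matrix

$$G=\begin{pmatrix}(1-\kappa)(1-a)&\rho+(1-\kappa)a\\ \kappa/\rho&0\end{pmatrix}.$$

Its spectral radius is less than one, because

$$G_{11}+G_{12}G_{21}=1-(1-\kappa)(1-\kappa/\rho)a<1.$$

Now hold the first pair fixed. By symmetry, the second block of each step acts as a scalar on constant vectors and as a scalar on vectors with zero sum.

If $z_2=\dots=z_{n-1}=\tau$, the odd step sends $\tau$ to $\rho\bigl(\tau-Z/(Bs(\tau)-A)\bigr)$. By (19), its derivative at $\tau_1$ is

$$\rho\left(1-\frac{c_1(c_0+c_1)s'(\tau_1)}{c_0\,(s(\tau_0)-s(\tau_1))}\right).$$

The fraction tends to infinity as $\tau_0\downarrow\tau_1$, and to zero as $\tau_0\uparrow\rho\tau_1$. Choose $\tau_0$ so that the derivative vanishes.

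A perturbation with zero sum changes neither $m(\bar x)$ nor $c$ to first order. At the even step, (20) and $\bar y_i=-e^{-z_i}\bar x_i$ then give

$$d\bar y_i=\varepsilon\,d\bar x_i,\qquad d\bar x_i=-\frac{s(\tau_0)}{1+\varepsilon e^{\tau_0}}\,dz_i.$$

The corresponding scalar is

$$\rho\left(1-\frac{c_0s(\tau_0)(1-\varepsilon)}{1+\varepsilon e^{\tau_0}}\right).$$

Since $c_0>2$ and $s(\tau_0)>1/2$, it vanishes for some $\varepsilon\in(0,1)$. With these choices the second diagonal block of $J$ is zero, and $J$ has spectral radius less than one.

In a suitable norm, $T\circ T$ therefore maps a small closed ball about $v^0$ into its interior. For nearby data $(M,q)$, let $w^*$ be the point of $\{y=Mx+q\}$ with $x_1=y_1=0$ and $x_i=y_i$ for $1<i<n$. It depends continuously on the data, satisfies (15), and has the same zero components. In our coordinates $T$ also depends continuously on the data, and (18) holds uniformly.

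Hence there is an even $k_0$ such that, for all nearby data, each successive pair of steps from $k_0$ onward maps the ball into itself. Every run started at $w^*+\lambda^{k_0}v$, with $v$ in the ball, converges to $w^*$. Rescaling as in Lemma 3.1 completes the proof. ∎

Our last example has a $P$-matrix, which is both $P_0$ and $R_0$ and so satisfies the condition of [4]. Its cyclic block is of the kind known to cause cycling in principal pivoting [11] and in the Newton-min method [1].

**Theorem 3.4.** *Suppose that Condition 1.1 holds. For every $\gamma\in(0,1)$, $\rho>1$ and $\alpha_0>0$, there are a problem with a $4\times4$ $P$-matrix and a feasible interior starting point from which the Algorithm converges to a non-solution.*

*Proof:* Choose $\lambda\in(1/\rho,1)$ with $\lambda^3>1-\gamma$, and put

$$g=\frac{\gamma\lambda^2}{\lambda^3-(1-\gamma)},\qquad h=\lambda g-1.$$

Then $h>0$ and $\lambda^2h=(1-\gamma)(g-\lambda^2)$. Let $\pi$ be the cycle $1\to2\to3\to1$, and consider

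$$y_i=\frac{h}{1+g+g^2}\bigl(x_i+(1+g)x_{\pi(i)}+x_4-1\bigr)\quad(i=1,2,3),\qquad y_4=x_4+1.$$

The matrix is block triangular, and all its principal minors are positive. The point $x^*=(0,0,0,1)$, $y^*=(0,0,0,2)$ satisfies (15).

Take $d=3$, $c_k=1-\lambda^3$ and

$$\bar x^0=(-g,1,0,0),\qquad \bar y^0=(0,0,-h,1).$$

Obtain $\bar w^{k+1}$ from $\bar w^k$ by moving the $i$th pair to position $\pi(i)$ for $i\le3$. On the first three pairs, (16) gives $v^0=-(\bar w^0+\lambda\bar w^1+\lambda^2\bar w^2)$, that is,

$$v_x^0=h\Bigl(\frac{\lambda^2}{1-\gamma},\,1,\,\lambda\Bigr),\qquad v_y^0=h(\lambda,\,\lambda^2,\,1).$$

The differences $z_1,z_2,z_3$ have signs $+,+,-$, so (a) holds for $k=0$. The six ratios $\lambda v_j^1/v_j^0$ are

$$1-\gamma,\quad \frac{\lambda^3}{1-\gamma},\quad 1,\quad 1,\quad 1,\quad \lambda^3,$$

so (b) holds for $k=0$. The other values of $k$ follow by symmetry, and Lemma 3.1 applies. ∎
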